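# One Model for Every Prior: The Price of Rebalancing Adversarial Training via Logit Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training on long-tailed data is commonly rebalanced by adding class-dependent offsets to the logits. Without an adversary this is exact: one logit vector, shifted by the log-prior, is Bayes optimal for every class prior. We determine how much of this principle survives under attack. For any $m$ class distributions, any norm and any integer $t\ge1$, we construct a single logit vector that is near-optimal for all priors. After the usual shift, its robust risk at intensity $\epsilon$ is at most $1+m^{1/t}$ times the optimal robust risk at intensity $(2t-1)\epsilon$. The exponent and the intensity threshold are both sharp. Under $\ell_\infty$ attacks, a factor $m^{1/t-o(1)}$ is unavoidable against every intensity below $(2t+1)\epsilon$, even with freely tuned offsets. In contrast, ordinary min-max training can lose a factor proportional to the imbalance ratio with only three classes. We also give a dimension-free finite-sample guarantee, and show that pairwise adversarial training achieves factor $2$ against intensity $2\epsilon$.

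## 1. Introduction

Neural networks can be misled by small input perturbations, and adversarial training [1] is the standard defense. On long-tailed data, the resulting model favors the head classes. An attacker can choose which classes to target, so the class prior that matters at test time differs from the training prior and is usually unknown during training.

Leading long-tail defenses [2, 3] rely on logit adjustment, usually in the form of the Balanced Softmax Loss (BSL) [4, 5]. Its justification is Bayes' rule: a change of prior leaves the class-conditional distributions fixed, so it only shifts the optimal logits. Zhang et al. [6] observe that this reasoning is incomplete in adversarial training, where the generated examples depend on the model's own bias. They respond with class-wise perturbation intensities and prove that these restore balance for linear classifiers on two Gaussian classes. They list the multi-class case, finite samples and unknown class frequencies as gaps.

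Their observation raises a basic question: *can a single robust model be rebalanced for every prior by shifting its logits, and can a stronger perturbation pay for this ability?*

We answer it with a sharp trade-off. Let $\kappa(m,c)$ be the best factor that one logit vector can guarantee for all priors on $m$ classes, when its robust risk at intensity $\epsilon$ is compared with the optimum at intensity $c\epsilon$. We prove that, for every fixed $c\ge1$,
$$
m^{1/t-o(1)}\le\kappa(m,c)\le 1+m^{1/t},\qquad t=\Big\lfloor\frac{c+1}{2}\Big\rfloor .
$$
Our contributions are the following.

- We show that min-max cross-entropy training can fail on a tail class under every post-processing of its output, for any class-wise intensities fixed in advance (Theorem 3.1).
- We establish the trade-off above (Theorems 4.2–4.4). The upper bound holds for arbitrary distributions, is independent of the dimension and the imbalance ratio, and has a version that controls every class separately.
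- We give a learning procedure that attains the same order from finite samples without using class frequencies in training (Theorem 5.1). We also show that one binary head per pair of classes escapes the lower bound, and that this happens exactly when $c\ge2$ (Theorem 5.2).

## 2. Related Works

RoBal [2] and AT-BSL [3] combine adversarial training with BSL. RobustLT [6] adds class-wise intensities, which are also used in [7]. We study the limits of the logit-shift mechanism used in this line of work.

For two classes, the relevant theory is classical. Huber and Strassen [8] showed that, for uncertainty sets described by 2-alternating capacities, one likelihood ratio yields minimax tests at all thresholds. Pydi and Jog [9] connected adversarial risk to such capacities. Frank and Niles-Weed [10] constructed one function that yields minimizers of a broad family of binary adversarial surrogate risks.

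With three or more hypotheses, least favorable distributions depend on the criterion [11], and the binary theory does not extend. Multi-class adversarial risks have been characterized for one fixed prior at a time [12, 13]. Assembling pairwise tests is a familiar device in robust testing [14, 15]. Omniprediction [16, 17] seeks one predictor for many objectives, without input perturbations. We know of no earlier determination of the loss incurred by one robust multi-class model over all priors.

Several of our tools have known origins:

- The use of strict convexity in the lower bound follows Behrend [18] and Ruzsa and Szemerédi [19].
- Choosing offsets from a nonnegative matrix of pairwise risks appears in [14].
- The update in Section 5.1 is of Prod type [20].
- The variational step behind Theorem 5.2 is the first-order condition of proportional fairness [21], whose link to adversarial cross-entropy is developed in [13].

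The trade-off between $2t-1$ and $m^{1/t}$ has the same shape as that for distance oracles [22], whose tightness in general rests on the girth conjecture. Our lower bound is unconditional.

## 3. Preliminaries and problem analysis

This section defines the problem and shows why ordinary adversarial training does not solve it. The proof is in Appendix A.

### 3.1 Robust risk and logit adjustment

A *problem* consists of a norm on $\mathbb R^d$, an intensity $\epsilon>0$, and Borel class distributions $P_1,\dots,P_m$ with $m\ge2$. A *prior* is a strictly positive probability vector. We write $\rho$ for the training prior and $\pi$ for a test prior.

A classifier is a Borel map into $[m]$ that may also abstain, and abstention counts as an error. Balls $B(x,r)$ are open. The supremum of any function over $B(x,r)$ is therefore lower semicontinuous in $x$, and hence Borel.

**Definition 3.1 (Robust risk).** For $r>0$, the *core* of class $y$ under $h$ is
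$$A_y(h,r)=\{x: h\equiv y\text{ on }B(x,r)\},$$
and $A_y(h,0)=h^{-1}(y)$. We set
$$
R_y(h,r)=1-P_y(A_y(h,r)),\qquad R_\pi(h,r)=\sum_y\pi_yR_y(h,r),\qquad R^*_\pi(r)=\inf_hR_\pi(h,r).
$$

A *score* is a Borel map $p:\mathbb R^d\to[0,\infty)^m\setminus\{0\}$, and its logits are $\log p$. For $\beta\in(0,\infty)^m$, the logit-adjusted classifier is
$$h_{p,\beta}(x)=\arg\max_y\ \beta_y\,p_y(x),$$
with ties given to the smallest label.

**Definition 3.2 (Price of logit adjustment).** The price $\kappa(m,c)$ is the infimum of the numbers $C$ such that every $m$-class problem has a score $p$ with
$$R_\pi(h_{p,\pi},\epsilon)\le C\,R^*_\pi(c\epsilon)\qquad\text{for every prior }\pi .$$

### 3.2 Bound of the adjusted risk

The strongest targeted attack from class $y$ toward class $j$ is measured by
$$
\theta^p_{yj}(x)=\sup_{x'\in B(x,\epsilon)}\frac{p_j(x')}{p_y(x')},
$$
where a ratio with zero denominator is $+\infty$. For finite logits $f=\log p$, the quantity $\log\theta^p_{yj}(x)$ is convex in $f$, being a supremum of linear functions.

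If $x\notin A_y(h_{p,\beta},\epsilon)$, some other class wins somewhere in $B(x,\epsilon)$. Hence
$$
\beta_y\le\sum_{j\ne y}\beta_j\,\theta^p_{yj}(x). \tag{1}
$$
Integrating over the core of any comparator $h$ gives
$$
\beta_yR_y(h_{p,\beta},\epsilon)\le\beta_yR_y(h,r)+\sum_{j\ne y}\beta_j\int_{A_y(h,r)}\theta^p_{yj}\,dP_y. \tag{2}
$$
The integrals in (2) do not involve $\beta$. Bounding them controls all priors at once.

### 3.3 Limitations of traditional adversarial training

With class-wise intensities $\epsilon_y$, min-max training minimizes
$$
\sum_y\rho_y\int\sup_{x'\in B(x,\epsilon_y)}\big(-\log p_y(x')\big)\,dP_y(x) \tag{3}
$$
over scores with values in the probability simplex $\Delta_m$. When BSL is used for both the attack and the update, it is the same objective written in shifted logits.

**Theorem 3.1.** Let $K\ge3$ and $\rho\propto(K,1,1)$, and fix any $\epsilon,\epsilon_1,\epsilon_2,\epsilon_3,r>0$. There is a three-class problem on $\mathbb R$ such that:

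(i) Some classifier $h$ has $R_1(h,r)\le2/K$ and $R_2(h,r)=R_3(h,r)=1/K$.

(ii) Objective (3) has minimizers. For every minimizer $p$ and every map $\phi:\Delta_3\to[3]$, some $y\in\{2,3\}$ has $R_y(\phi\circ p,\epsilon)\ge1-1/K$.

**Remark 3.1.** The balanced robust risk is thus at least $(K-1)/4$ times that of $h$, however large $r$ is. Objective (3) records only the worst attack on each point. Once the head class has lowered the confidence of a tail point, the objective has no reason to defend that point against another tail class.

## 4. Theoretical insights

We now determine the exponent of $\kappa(m,c)$. Fix an integer $t\ge1$, and put
$$r=(2t-1)\epsilon,\qquad D=m^{1/t}.$$
The proofs are in Appendix B.

### 4.1 A pointwise construction

We first merge a weighted family of classifiers into one score, without reference to the data. Let $(h_s)_{s\in S}$ be a finite family, let $w_{sj}\ge0$ for $s\in S$ and $j\in[m]$, and let $\eta>0$. Define
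$$
a_y(x)=\eta+\sum_sw_{sy}\mathbf 1[x\notin A_y(h_s,r)],\qquad b_{yj}(x)=\sum_sw_{sj}\mathbf 1[x\in A_y(h_s,r)].
$$
For bounded $q:\mathbb R^d\to[0,\infty)^m$, let
$$
(Tq)_y(x)=\frac1{a_y(x)}\sum_{j\ne y}b_{yj}(x)\sup_{z\in B(x,2\epsilon)}q_j(z).
$$
Starting from $q^0_y=1/a_y$, set
$$
q=\sum_{\ell=0}^{t-1}D^{-\ell}\,T^\ell q^0,\qquad p_y(x)=\sup_{z\in B(x,\epsilon)}q_y(z). \tag{4}
$$

**Lemma 4.1.** For all $x$ and $y$, the score (4) satisfies
$$
\sum_{j\ne y}b_{yj}(x)\,\theta^p_{yj}(x)\le D\,a_y(x). \tag{5}
$$
Moreover, $1/(\eta+W)\le p_y\le tm/\eta$, where $W=\max_j\sum_sw_{sj}$.

**Remark 4.1.** A single application of $T$ may amplify $q^0$ by a factor of order $m$. The key fact is that $t$ applications together still amplify it by at most $m$, because cores of different classes are far apart. The stronger intensity therefore spreads one factor of $m$ over $t$ steps.

### 4.2 One score for both adversarial robustness and class-balance

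**Theorem 4.2 (Upper bound).** Every problem has a score $p$ such that, for every classifier $h$ and every class $j$,
$$
\sum_{y\ne j}\int_{A_y(h,r)}\theta^p_{yj}\,dP_y\le m^{1/t}R_j(h,r). \tag{6}
$$
This score has two further properties.

(i) For every prior $\pi$,
$$R_\pi(h_{p,\pi},\epsilon)\le(1+m^{1/t})\,R^*_\pi\big((2t-1)\epsilon\big).$$

(ii) For every classifier $h$ and all numbers $\alpha_y>R_y(h,r)$, there is $\beta\in(0,\infty)^m$ with
$$R_y(h_{p,\beta},\epsilon)\le(1+m^{1/t})\,\alpha_y\qquad\text{for all }y.$$

**Remark 4.2.** Without perturbations, positive class densities satisfy (6) with factor $1$, by a change of measure. The score $p$ thus acts as a vector of robust likelihoods. Part (ii) says that offsets alone approximate every achievable profile of class-wise risks, and in particular the best worst-class risk. For $t=\lceil\log_2m\rceil$, the factor $1+m^{1/t}$ is at most $3$.

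### 4.3 The exact exponent

**Theorem 4.3 (Lower bound).** Fix $t\ge1$, $\tau>0$ and $1\le c<2t+1$. For all sufficiently large $m$, there is a finitely supported $m$-class problem under the $\ell_\infty$ norm with the following property. For every score $p$, there is a prior $\pi$ such that
$$
R_\pi(h_{p,\beta},\epsilon)>m^{1/t-\tau}\,R^*_\pi(c\epsilon)\qquad\text{for every }\beta\in(0,\infty)^m.
$$

**Remark 4.3.** The hard priors are almost entirely supported on two classes. At each attack location, the preferred two-class decisions form a cycle, which a logit vector cannot reproduce. Each cycle occurs in both orientations, so tuning the offsets does not help.

Since $R^*_\pi(r)$ is nondecreasing in $r$, Theorems 4.2 and 4.3 combine into our main result.

**Theorem 4.4.** For every fixed $c\ge1$ and $t=\lfloor(c+1)/2\rfloor$,
$$m^{1/t-o(1)}\le\kappa(m,c)\le1+m^{1/t}\qquad(m\to\infty).$$

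**Remark 4.4.** The exponent is a step function of the intensity. It equals $1$ on $[1,3)$, $1/2$ on $[3,5)$, $1/3$ on $[5,7)$, and so on.

## 5. Methodology

We give two training procedures. Both use the long-tailed data without reweighting, and class frequencies enter only through the offsets at test time. The proofs are in Appendix C.

### 5.1 Learning one score from finite samples

Let $\mathcal H$ be a finite class of classifiers, such as the networks of one architecture at fixed precision. We observe $n\ge2$ independent samples with $y_i\sim\rho$ and $x_i\sim P_{y_i}$. Put $L=\lceil\log_2n\rceil$ and
$$S=\mathcal H\times\{2^{-1}/D,\dots,2^{-L}/D\}^m.$$
For $s=(h,\omega)\in S$, let $h_s=h$ and define
$$
E_s(p;x,y)=\begin{cases}1+\sum_{j\ne y}\omega_j\theta^p_{yj}(x),&x\in A_y(h,r),\\[2pt] 1-D\omega_y,&\text{otherwise.}\end{cases}
$$
Start with the uniform distribution $\mu^1$ on $S$. For $i=1,\dots,n$:

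1. Build $p^i$ by (4), with $w_{sj}=\mu^i_s\omega_j$ and $\eta=1/(nD)$.
2. Update $\mu_s^{i+1}\propto\mu^i_s\,E_s(p^i;x_i,y_i)$.

The output is the score $\hat p$ with averaged logits, $\log\hat p=\frac1n\sum_i\log p^i$.

**Theorem 5.1.** Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for every prior $\pi$,
$$
R_\pi(h_{\hat p,\pi/\rho},\epsilon)\le33\,m^{1/t}\Big[\min_{h\in\mathcal H}R_\pi(h,r)+\Big(\max_y\frac{\pi_y}{n\rho_y}\Big)\log(tm^2n)\,\log\frac{2e|\mathcal H|L^m}{\delta}\Big].
$$

**Remark 5.1.** For the balanced prior, the maximum equals $1/(m\,n_{\min})$, where $n_{\min}$ is the expected size of the rarest class. Imbalance affects only this statistical term, and the dimension does not appear.

### 5.2 Pairwise adversarial training

The obstruction in Theorem 4.3 comes from sharing one logit vector across all comparisons. We can instead give each pair of classes a Borel head $g_{yj}=1-g_{jy}:\mathbb R^d\to[0,1]$, trained to minimize
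$$
\rho_y\int\sup_{B(x,\epsilon)}(-\log g_{yj})\,dP_y(x)+\rho_j\int\sup_{B(x,\epsilon)}(-\log g_{jy})\,dP_j(x). \tag{7}
$$
Class $y$ *beats* $j$ at $x$ if $\pi_yg_{yj}(x)/\rho_y>\pi_jg_{jy}(x)/\rho_j$, or if equality holds and $y<j$. The classifier $h_{g,\pi}$ outputs the class that beats all others, and abstains if there is none.

**Theorem 5.2.** (i) Objective (7) has minimizers. For any choice of minimizers and every prior $\pi$,
$$
R_\pi(h_{g,\pi},\epsilon)\le\inf_h\big[R_\pi(h,2\epsilon)+R_\pi(h,0)\big]\le2R^*_\pi(2\epsilon).
$$

(ii) For $1\le c<2$ and $m\ge4$, there is an $\ell_\infty$ problem on which every family of heads, however trained, has a prior with
$$R_\pi(h_{g,\pi},\epsilon)\ge\tfrac13\lfloor m/2\rfloor\,R^*_\pi(c\epsilon).$$

**Remark 5.2.** Against intensity $2\epsilon$, pairwise heads lose a factor of at most $2$, while the best logit vector can lose $m^{1-o(1)}$.

## 6. Conclusions

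Logit adjustment remains valid under attack up to a price that does not depend on the imbalance ratio. That price is $m^{1/t-o(1)}$ when the benchmark intensity lies in $[(2t-1)\epsilon,(2t+1)\epsilon)$. Ordinary min-max training can be far from this limit. Pairwise training reduces the price to a constant once the benchmark intensity is doubled.

# Appendix

## A. Proofs of Section 3 (Preliminaries and problem analysis)

**Proof of Theorem 3.1.** The first gadget consists of three atoms.

| Class | Position | Mass within the class |
|---|---|---|
| 1 | $-\epsilon_1$ | $(K-2)/K^2$ |
| 2 | $0$ | $1-1/K$ |
| 3 | $\epsilon_3$ | $1/K$ |

The second gadget is a distant translate with classes 2 and 3 exchanged. The remaining mass of class 1 sits at a third distant point. Predicting 2, 3 and 1 around these three locations proves (i).

Consider the first gadget. Let $z_y$ be the infimum of $p_y$ over the training ball of its class-$y$ atom. The three balls are $(-2\epsilon_1,0)$, $(-\epsilon_2,\epsilon_2)$ and $(0,2\epsilon_3)$, so $z_1,z_3\le1-z_2$. After multiplication by $K+2$, the gadget contributes
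$$
-\Big(1-\frac2K\Big)\log z_1-\Big(1-\frac1K\Big)\log z_2-\frac1K\log z_3\ \ge\ -\Big(1-\frac1K\Big)\log\big(z_2(1-z_2)\big)\ \ge\ \Big(1-\frac1K\Big)\log4
$$
to (3). Equality throughout holds exactly when $z_1=z_2=z_3=\frac12$. It is attained by taking $p=(\frac12,\frac12,0)$ for $x\le0$ and $p=(0,\frac12,\frac12)$ for $x>0$ near the gadget.

The three locations do not interact, so minimizers exist. Each of them equals $(0,\frac12,\frac12)$ on $(0,\min(\epsilon_2,2\epsilon_3))$, an interval that meets $B(0,\epsilon)$. By symmetry, the same output occurs within distance $\epsilon$ of the heavy class-3 atom. The label $\phi(0,\frac12,\frac12)$ is wrong for at least one of the two heavy atoms. ∎

## B. Proofs of Section 4 (Theoretical insights)

### B.1 Useful lemmas

We use two standard facts.

- **Komlós' theorem [23].** Every sequence bounded in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Finitely many sequences can be treated together on the disjoint union of their spaces.
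- **Fréchet's embedding.** Every finite metric space embeds isometrically in some $\ell_\infty^d$, through $z\mapsto(\operatorname{dist}(z,z'))_{z'}$.

The lower bound rests on the following construction. Fix integers $k\ge3$ and $N,Q\ge1$. An *array* is a family $\xi=(\xi_{ab})$ of vectors in $[Q]^N$, indexed by ordered pairs of distinct $a,b\in\mathbb Z_k$. The entry $\xi_{ab}$ lies in row $a$ and column $b$.

An array has at most $k^4$ inner products between its entries, including squared lengths, and each is an integer in $[1,NQ^2]$. By the pigeonhole principle, some set $\Omega$ of arrays shares all these inner products and has size
$$
|\Omega|\ge Q^{Nk(k-1)}(NQ^2)^{-k^4}. \tag{8}
$$
Thus, if two arrays of $\Omega$ differ only in one row, the change in each entry of that row is orthogonal to every entry outside it. The same holds for columns.

The entry $(a,b)$ is *active* at $l\in\mathbb Z_k$ if $l\in\{a,a+1,\dots,b-1\}$. For each unordered pair $e=\{a,b\}$, exactly one of $(a,b)$ and $(b,a)$ is active at $l$, and we denote its value by $\xi[e,l]$. In passing from $l-1$ to $l$, only the pairs $\{l,b\}$ switch, from $\xi_{bl}$ to $\xi_{lb}$.

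For $g\in\mathbb Z_k$, the pairs $\{a,b\}$ with $a+b=g$ form a matching $\mathcal E_g$. Choose numbers $\gamma_e\in[k]$ that are distinct within each matching. Define the *labels*
$$
y_l(\xi)=\Big(l,\ \Big(\sum_{e\in\mathcal E_g}\gamma_e^{\,i}\,\xi[e,l]\Big)_{g\in\mathbb Z_k,\ 0\le i<t}\Big),\qquad \xi\in\Omega.
$$
There are at most $k(k^tQ)^{ktN}$ labels.

A pair $(y,j)=(y_{l-1}(\zeta),y_l(\zeta))$ with $\zeta\in\Omega$ is called *linked at $l$*. Its *step* is the family $\sigma_b=\zeta_{lb}-\zeta_{bl}$, for $b\ne l$. The $(l+b,i)$ coordinate of $j-y$ equals $\gamma_{\{l,b\}}^{\,i}\sigma_b$, and the $(2l,i)$ coordinate is zero. Hence the pair determines its step, and either label together with the step determines the other label.

**Lemma B.1 (Rigidity of short walks).** Let $(y,j)$ be linked at $l$ with step $\sigma$. Let $\xi^0,\dots,\xi^M\in\Omega$ with $M\le2t-1$, and let $b\ne l$. Assume one of the following:

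(a) Consecutive arrays differ in at most one row, row $b$ never changes, $y_l(\xi^0)=j$, and $y_{l-1}(\xi^M)=y$.

(b) Consecutive arrays differ in at most one column, column $b$ never changes, $y_{l-1}(\xi^0)=y$, and $y_l(\xi^M)=j$.

Then $\sigma_b=\xi^0_{lb}-\xi^0_{bl}$.

### B.2 Proofs of lemmas

**Proof of Lemma 4.1.** We first show that
$$
T^\ell q^0\le m\,q^0\qquad\text{for }0\le\ell\le t. \tag{9}
$$
Fix $x$ and $\ell$. Let $N_0=\{x\}$ and $N_i=B(x,2i\epsilon)$ for $i\ge1$. For $0\le i\le\ell$, define
$$
u^i_y=\sup_{N_i}(T^{\ell-i}q^0)_y,\qquad \underline a^{\,i}_y=\inf_{N_i}a_y,\qquad S^i_y=\{s:A_y(h_s,r)\cap N_i\ne\emptyset\}.
$$

Let $i<\ell$. A point of $N_i$ and a point of $N_{i+1}$ are at distance less than $(4i+2)\epsilon\le2r$. Their $r$-balls intersect, so they cannot lie in cores of different classes of the same classifier. This has two consequences.

- The sets $S^i_y$, for $y\in[m]$, are pairwise disjoint.
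- If $s\in S_y^i$ and $j\ne y$, then $A_j(h_s,r)$ misses $N_{i+1}$.

Together these give
$$
\sum_{y\ne j}\ \sum_{s\in S^i_y}w_{sj}\le\underline a^{\,i+1}_j\qquad\text{for every }j. \tag{10}
$$
For $z\in N_i$ we have $B(z,2\epsilon)\subseteq N_{i+1}$ and $b_{yj}(z)\le\sum_{s\in S^i_y}w_{sj}$. The definition of $T$ then yields
$$
\underline a^{\,i}_y\,u^i_y\le\sum_{j\ne y}\ \sum_{s\in S_y^i}w_{sj}\,u_j^{i+1}.
$$
Summing over $y$ and applying (10), we obtain
$$\sum_y\underline a^{\,i}_yu^i_y\le\sum_j\underline a^{\,i+1}_ju_j^{i+1}.$$
At $i=\ell$, each product $\underline a^{\,\ell}_yu_y^\ell$ equals $1$. Therefore $\sum_ya_y(x)(T^\ell q^0)_y(x)\le m$, which proves (9).

The operator $T$ is subadditive and positively homogeneous. Since $D^t=m$, inequality (9) gives
$$
Tq\le D(q-q^0)+D^{1-t}\,T^tq^0\le Dq.
$$
For $x'\in B(x,\epsilon)$ we have $p_y(x')\ge q_y(x)$ and $p_j(x')\le\sup_{B(x,2\epsilon)}q_j$. Hence
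$$
\sum_{j\ne y}b_{yj}(x)\theta^p_{yj}(x)\le a_y(x)\frac{(Tq)_y(x)}{q_y(x)}\le Da_y(x).
$$
Finally, $q^0\le q\le tm\,q^0$ and $\eta\le a_y\le\eta+W$, which give the bounds on $p$. ∎

**Proof of Lemma B.1.** Assume (a). We work within the matching $\mathcal E_{l+b}$, which contains $e_0=\{l,b\}$. For times $0\le s\le M$, put
$$
z_{e_0}(s)=\xi^s_{lb}-\xi^s_{bl},\qquad z_e(s)=\xi^s[e,l]=\xi^s[e,l-1]\quad(e\ne e_0).
$$
Append one artificial move, which sets $z_{e_0}(M+1)=\sigma_b$ and leaves the other vectors unchanged. Let $\delta_e=z_e(M+1)-z_e(0)$. Comparing the $(l+b,i)$ coordinates of $j$ and $y$, and using $\xi^M_{bl}=\xi^0_{bl}$, we get
$$
\sum_{e\in\mathcal E_{l+b}}\gamma_e^{\,i}\,\delta_e=0\qquad(0\le i<t). \tag{11}
$$

There are at most $2t$ moves, and they have three properties.

- Each move changes at most one vector $z_e$, because the pairs form a matching.
- Each move preserves the Euclidean length of that vector, because all arrays of $\Omega$ share their inner products.
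- In each move except the artificial one, the increment is orthogonal to all the other current vectors.

Let $J$ be the set of pairs whose vector changes at least twice, so $|J|\le t$. Let $I$ be the set of pairs whose vector changes exactly once.

Suppose that $I\ne\emptyset$. Then $|J|\le t-1$, so the polynomial $\psi(u)=\prod_{e\in J}(u-\gamma_e)$ has degree less than $t$. By (11),
$$\sum_{e\in I}\psi(\gamma_e)\,\delta_e=0,$$
and all the coefficients are nonzero. Let $e^*$ be the member of $I$ that changes last. Every other member of $I$ changes in an earlier, non-artificial move, while $z_{e^*}$ still has its initial value. Taking the inner product with $z_{e^*}(0)$ therefore gives $\langle\delta_{e^*},z_{e^*}(0)\rangle=0$. Since $\|z_{e^*}(0)+\delta_{e^*}\|_2=\|z_{e^*}(0)\|_2$, it follows that $\delta_{e^*}=0$. This contradicts $e^*\in I$.

Thus $\delta_e=0$ outside $J$. Now (11) is a Vandermonde system in at most $t$ unknown vectors, so every $\delta_e$ vanishes. In particular $\delta_{e_0}=0$, which is the claim.

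Under (b) we have $\xi^M_{lb}=\xi^0_{lb}$, and the same comparison gives (11) with $\delta_{e_0}$ replaced by $-\delta_{e_0}$. The three properties hold for column moves too, and the sign does not affect the argument. ∎

### B.3 Proofs of theorems

**Proof of Theorem 4.2.**

*Finitely many comparators.* Fix classifiers $h_1,\dots,h_N$. For bounded Borel logits $f$, with score $e^f$, define
$$
F_{sj}(f)=\sum_{y\ne j}\int_{A_y(h_s,r)}\theta^{e^f}_{yj}\,dP_y-D\,R_j(h_s,r).
$$
These functions are convex in $f$. For any probability vector $(w_{sj})$ and any $\eta>0$, Lemma 4.1 supplies an $f$ with
$$
\sum_{s,j}w_{sj}F_{sj}(f)=\sum_y\int\Big[\sum_{j\ne y}b_{yj}\theta^{e^f}_{yj}-D(a_y-\eta)\Big]dP_y\le mD\eta. \tag{12}
$$
The set $\{v:v\ge F(f)\text{ for some }f\}$ is convex. Suppose it missed the open orthant $\{v:v_{sj}<1/N\text{ for all }s,j\}$. Separation would then give a probability vector $w$ with $\sum w_{sj}F_{sj}(f)\ge1/N$ for all $f$, contradicting (12) for small $\eta$. Hence some $f^N$ satisfies $F_{sj}(f^N)<1/N$ for all $s\le N$ and all $j$.

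*All comparators.* The space $\prod_yL^1(P_y)$ is separable. Choose a sequence $h_1,h_2,\dots$ whose tuples of core indicators are dense among those of all classifiers. Let it begin with the $m$ constant classifiers, and take $f^N$ as above for $N\ge m$.

The constant classifiers give $\int\theta_{yj}^{e^{f^N}}dP_y\le D+1$ for all $y\ne j$. By Komlós' theorem, along a common subsequence the Cesàro means of these functions converge $P_y$-almost everywhere to finite functions $\Theta_{yj}$. Fatou's lemma gives (6), with $\Theta$ in place of $\theta^p$, for each $h_s$. Approximating the core indicators of an arbitrary classifier in $L^1$ and almost everywhere, and applying Fatou's lemma again, extends this to every $h$.

Let $p^N$ be the softmax of the corresponding Cesàro mean of the logits, and set $p_y=\limsup_Np^N_y$. This defines a score, because it is Borel and $\sum_yp_y\ge1$. By convexity, $\theta^{p^N}_{yj}$ is at most the Cesàro mean of the ratios. So for $P_y$-almost every $x$,
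$$p_j(x')\le\Theta_{yj}(x)\,p_y(x')\qquad\text{for all }x'\in B(x,\epsilon)\text{ and all }j\ne y.$$
This forces $p_y(x')>0$ and gives $\theta^p_{yj}(x)\le\Theta_{yj}(x)$, which proves (6).

*Part (i).* Sum (2) over $y$ with $\beta=\pi$, apply (6), and take the infimum over $h$.

*Part (ii).* Define a matrix with zero diagonal by
$$M_{yj}=\frac1{D\alpha_j}\int_{A_y(h,r)}\theta^p_{yj}\,dP_y\qquad(y\ne j).$$
By (6), its column sums are less than $1$. Thus $\nu=\sum_{i\ge0}M^i\mathbf 1$ is finite and positive, and $M\nu\le\nu$. With $\beta_j=\nu_j/\alpha_j$, inequality (2) gives
$$
R_y(h_{p,\beta},\epsilon)\le\alpha_y+\frac{D(M\nu)_y}{\beta_y}\le(1+D)\alpha_y.\qquad∎
$$

**Proof of Theorem 4.3.** Use the construction of Appendix B.1 with $k>\max\{2t+2,\ (2t+2)/(t\tau)\}$ and $N=2k^4$. Let $Q$ be the largest integer with $k(k^tQ)^{ktN}\le m$.

*The problem.* For $\xi\in\Omega$ and $l\in\mathbb Z_k$, define two types of data points:

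- The *forward point* $v_l(\xi)$ records $l$ and the array $\xi$ with row $l+1$ erased.
- The *backward point* $\bar v_l(\xi)$ records $l$ and the array $\xi$ with column $l$ erased.

Points of the same type with equal records are identified. Both points receive the label $y_l(\xi)$. This is well defined because no erased entry is active at $l$. There are at most $2kQ^{N(k-1)^2}$ such points.

For each $\xi\in\Omega$, create two *sites*. Join the site $x(\xi)$ to all $v_l(\xi)$, and join the site $\bar x(\xi)$ to all $\bar v_l(\xi)$. Add isolated points with new labels until there are exactly $m$ classes.

Give every edge a length $\epsilon'$ with $c\epsilon/(2t+1)\le\epsilon'<\epsilon$. Truncate the path metric at $(4t+2)\epsilon'$ and embed it isometrically in $\ell_\infty^d$. Let $P_y$ be uniform on the data points with label $y$.

Two data points are *near* if they are joined by a path through at most $2t$ sites. Points that are not near are at distance at least $2c\epsilon$, so their $c\epsilon$-balls are disjoint.

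*Every score makes many errors.* Fix a score $p$. For a linked pair $(y,j)$, let $L_{yj}$ be the minimum, over $\beta$, of the number of points in these two classes that $h_{p,\beta}$ fails to classify robustly at intensity $\epsilon$. Fix a minimizing $\beta$ for each linked pair.

Given $\xi\in\Omega$, write $y_l=y_l(\xi)$, and let $\beta^l$ be the minimizer chosen for $(y_{l-1},y_l)$. Put
$$\Pi=\prod_{l\in\mathbb Z_k}\frac{\beta^l_{y_{l-1}}}{\beta^l_{y_l}}.$$
Suppose that $h_{p,\beta^l}(x(\xi))=y_{l-1}$ for all $l$. At this site every $p_{y_l}$ is then positive, and $\beta^l_{y_{l-1}}p_{y_{l-1}}\ge\beta^l_{y_l}p_{y_l}$. At least one of these inequalities is strict, since ties follow a fixed order and the labels form a cycle. Multiplying them gives $\Pi>1$.

In the same way, if $h_{p,\beta^l}(\bar x(\xi))=y_l$ for all $l$, then $\Pi<1$. Both cannot hold. So for some $l$, the classifier $h_{p,\beta^l}$ is not robustly correct at $v_{l-1}(\xi)$ or at $\bar v_l(\xi)$.

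The linked pair and the failed point together determine $\xi$, because the step recovers row $l$ from column $l$ and conversely. Different arrays therefore give different failures, and
$$
\sum_{(y,j)\text{ linked}}L_{yj}\ge|\Omega|. \tag{13}
$$

*The benchmark makes few errors.* For a linked pair $(y,j)$, discard the forward points of class $j$ that are near a point of class $y$. Also discard the backward points of class $y$ that are near a point of class $j$. Let $O_{yj}$ be the number of discarded points. No path joins a forward point to a backward point. Hence some classifier is robustly correct at intensity $c\epsilon$ on all remaining points of the two classes.

Suppose that a forward point $v$ is discarded for a pair linked at $l$ with step $\sigma$. The sites along a witnessing path give arrays $\xi^0,\dots,\xi^M$ with $M\le2t-1$ and $v=v_l(\xi^0)$. Consecutive arrays differ in at most one row. By Lemma B.1(a), $\sigma_b=\xi^0_{lb}-\xi^0_{bl}$ for all but at most $2t-1$ indices $b\ne l$.

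The record of $v$ determines the right-hand side unless $b=l+1$. So $v$ determines $\sigma$ outside a set of at most $2t$ indices, and each $\sigma_b$ has at most $(2Q)^N$ possible values. Consequently, $v$ is discarded for at most $k^{2t}(2Q)^{2tN}$ linked pairs. Lemma B.1(b) gives the same bound for backward points, with exceptional index $b=l-1$. Therefore
$$
\sum_{(y,j)\text{ linked}}O_{yj}\le U:=2k^{2t+1}(2Q)^{2tN}Q^{N(k-1)^2}. \tag{14}
$$

*Choosing the prior.* Let $\Lambda=|\Omega|/U$. By (8) and $N=2k^4$,
$$
\Lambda\ge C_1Q^{N(k-2t-2)}\ge C_2\,m^{(k-2t-2)/(kt)},
$$
where $C_1,C_2>0$ depend only on $k$ and $t$. By the choice of $k$, we have $\Lambda/2>m^{1/t-\tau}$ for large $m$.

By (13) and (14), some linked pair has $L_{yj}\ge1$ and $L_{yj}\ge\Lambda O_{yj}$. Give weight $1$ to each point of these two classes, and split a total weight $1/\Lambda$ equally among the other classes. Normalizing by the total weight $Z$ defines a prior $\pi$. For every $\beta$,
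$$
R_\pi(h_{p,\beta},\epsilon)\ge\frac{L_{yj}}Z>0,\qquad\text{whereas}\qquad R^*_\pi(c\epsilon)\le\frac{O_{yj}+1/\Lambda}{Z}\le\frac{2L_{yj}}{\Lambda Z}.\qquad∎
$$

## C. Proofs of Section 5 (Methodology)

**Proof of Theorem 5.1.** By (5), for every $(x,y)$,
$$
\sum_s\mu^i_sE_s(p^i;x,y)=1+\sum_{j\ne y}b_{yj}(x)\theta^{p^i}_{yj}(x)-D(a_y(x)-\eta)\le1+\frac1n.
$$
The product of the normalizing constants is thus at most $e$. Since $\mu^{n+1}_s\le1$,
$$
\sum_{i=1}^n\log E_s(p^i;x_i,y_i)\le\log(e|S|)\qquad\text{for every }s. \tag{15}
$$

Write $\log E_s=U_s-V_s$, where $U_s$ and $V_s$ are the positive and negative parts. We have $W\le1/(2D)$, so Lemma 4.1 gives $\theta^{p^i}_{yj}\le tm(1+n/2)\le tmn$. Hence
$$0\le U_s(p^i;\cdot)\le G:=\log(tm^2n),\qquad\text{and } G\ge2.$$
The function $V_s$ does not depend on $p$, takes values in $[0,1]$, and satisfies
$$V_s(x,y)\le2D\omega_y\mathbf 1[x\notin A_y(h,r)].$$

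A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^{X}\le e^{2\mathbb EX}$. Apply these conditionally at each round, to $U_s/G$ and to $V_s$ respectively. Set $\lambda=\log(2e|S|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $s$ satisfies
$$
\frac12\sum_i\mathbb EU_s(p^i)\le\sum_iU_s(p^i;x_i,y_i)+G\lambda,\qquad\sum_iV_s(x_i,y_i)\le2n\,\mathbb EV_s+\lambda.
$$
Here the expectations are over a fresh sample. The function $U_s$ is convex in the logits, since on the core it is a log-sum-exp of convex functions, and elsewhere it is zero. Combining these bounds with (15) and Jensen's inequality gives
$$
\mathbb EU_s(\hat p)\le4\,\mathbb EV_s+\frac{4G\lambda}n. \tag{16}
$$

Now fix $\pi$ and $h\in\mathcal H$. Put $\Gamma=\max_y\pi_y/\rho_y$ and $\beta_y=\pi_y/(\Gamma\rho_y)\le1$, so that $h_{\hat p,\beta}=h_{\hat p,\pi/\rho}$. Let $\omega_y$ be the smallest grid value that is at least $\beta_y/(2D)$, and let $s=(h,\omega)$. Then $D\omega_y\le\beta_y+1/n$, so
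$$\mathbb EV_s\le\frac{2R_\pi(h,r)}\Gamma+\frac2n.$$

If $x\in A_y(h,r)\setminus A_y(h_{\hat p,\beta},\epsilon)$, then (1) gives
$$U_s(\hat p;x,y)\ge\log\Big(1+\frac{\beta_y}{2D}\Big)\ge\frac{\beta_y}{4D}.$$
Together with (16), this yields
$$
R_\pi(h_{\hat p,\beta},\epsilon)\le R_\pi(h,r)+4D\Gamma\,\mathbb EU_s(\hat p)\le(1+32D)R_\pi(h,r)+\frac{D\Gamma(32+16G\lambda)}{n}.
$$
The theorem follows because $D\ge1$ and $G\lambda\ge2$. ∎

**Proof of Theorem 5.2.**

*Existence.* Take a minimizing sequence $g^N$ for (7), written in terms of $g=g_{yj}$. By Komlós' theorem, along a subsequence the Cesàro means of $\inf_{B(x,\epsilon)}g^N$ and of $\inf_{B(x,\epsilon)}(1-g^N)$ converge almost everywhere, under $P_y$ and $P_j$ respectively. Let $g$ be the pointwise limit superior of the Cesàro means of $g^N$. The infima of $g$ and $1-g$ over the balls dominate the two limits. Convexity of $-\log$ and Fatou's lemma then show that $g$ is a minimizer.

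*Part (i).* Fix $h$ and $y\ne j$. Put $A=A_y(h,2\epsilon)$, $g=g_{yj}$, and $\underline g(x)=\inf_{B(x,\epsilon)}g$. The minimum of (7) is finite, so $\underline g>0$ holds $P_y$-almost everywhere.

For $u\in(0,1)$, replace $g$ by $g+u(1-g)$ on $\bigcup_{x\in A}B(x,\epsilon)$. The losses change as follows.

- A class-$y$ point in $A$ has its loss reduced by $\log(1+u(1-\underline g)/\underline g)$. No class-$y$ loss increases.
- A class-$j$ loss increases by at most $-\log(1-u)$. This happens only at points at distance less than $2\epsilon$ from $A$, and $h$ predicts $y$ at such points.

Since $g$ is a minimizer, the total reduction is at most the total increase. Dividing by $u$ and applying Fatou's lemma as $u\to0$, we obtain
$$
\rho_y\int_A\frac{1-\underline g}{\underline g}\,dP_y\le\rho_j\,P_j(h=y).
$$
If $y$ fails to beat $j$ somewhere in $B(x,\epsilon)$, then
$$\pi_y\le\pi_j\,\frac{\rho_y}{\rho_j}\cdot\frac{1-\underline g(x)}{\underline g(x)}.$$
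Such points of $A$ therefore have $\pi_yP_y$-mass at most $\pi_jP_j(h=y)$. Summing over all ordered pairs $y\ne j$ gives at most $R_\pi(h,0)$. The points outside the cores contribute at most $R_\pi(h,2\epsilon)$.

*Part (ii).* Let $k=\lfloor m/2\rfloor$. Make each vertex of the complete bipartite graph $K_{k,k}$ the single atom of its own class. If $m$ is odd, add one distant atom. Subdivide each edge by a site at distance $\epsilon'$ from both ends, where $c\epsilon/2\le\epsilon'<\epsilon$, and embed the path metric in $\ell_\infty^d$.

At each site, one endpoint beats the other whenever their priors are equal. There are $k^2$ sites and $2k$ endpoints, so some class $y$ wins at $k/2$ or more sites.

Give weight $1$ to $y$ and to every class on the opposite side. Split a total weight $1/2$ among the remaining classes. The heads then lose weight at least $k/2$. The atoms on the opposite side are at mutual distance $4\epsilon'\ge2c\epsilon$, so one classifier protects them all at intensity $c\epsilon$ and loses weight at most $3/2$. The ratio is at least $k/3$. ∎

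## D. Discussions

### D.1 Limitations

**Scope of the guarantees.** The trade-off concerns one model serving all priors. If a single test prior is known in advance, one can train for it directly. The guarantees compare with the optimum at a larger intensity, except when $t=1$, and are informative only when that optimum is small. The lower bounds are worst-case constructions in high-dimensional $\ell_\infty$. The price may be lower for the Euclidean norm or for structured data.

**Scope of Theorem 3.1.** It concerns exact minimizers of (3) with intensities fixed in advance. It does not cover methods that use different losses for the attack and the update, and it does not contradict the empirical gains reported in [6].

**Gap between theory and practice.** The procedure of Section 5.1 is a statistical construction and is not computationally efficient. The procedure of Section 5.2 uses the ordinary binary adversarial loss, but it needs $\binom m2$ heads, and we analyze only its population minimizers. We report no experiments.
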